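# A short proof of the Gaussian limit for an urn model from learning theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boucheron and Gardy studied the allocation of $k=\alpha n$ balls to $n$ equiprobable urns, where each ball is bad with a fixed probability $\mu\in(0,1/2)$ and each urn is charged according to its majority. They showed that, for fixed $\alpha>0$, the total cost is asymptotically normal. We give a short proof, which writes the cost as a sum of $n$ independent, identically distributed variables plus an error of order $n^{1/4}$ in $L^2$. The mean, the variance (with one sign corrected), the normal limit and all finite-dimensional limits of the cost process follow from this one estimate. We also prove tightness, and show that the limiting process is not Markov unless the three costs are equal.

## 1 Introduction

### From noisy labels to urns

A symmetric Boolean function is constant on the inputs of a given Hamming weight. A learner who receives noisy labels can therefore sort the examples by weight and take a majority vote in each class. Boucheron and Gardy [3] modelled the classes by equiprobable urns, and the correct and incorrect labels by good and bad balls. The error of the learner becomes a linear combination of the numbers of urns with a good majority, a bad majority and a tie.

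Their main result [3, Theorem 4.2] states that this cost is asymptotically normal when the numbers of balls and urns are proportional, and gives its mean and variance in terms of Bessel functions. The proof applies a saddle-point theorem to a large power of a generating function. They also describe a Gaussian, non-Markov limit for the cost as the balls arrive one by one.

### Earlier proofs for occupancy models

Drmota, Gardy and Gittenberger [5] continued the analytic approach and obtained weak convergence to a Gaussian process for a family of urn models. A second route views the urns as independent Poisson urns conditioned on their total. The conditioning is then handled by Fourier inversion, as in Holst [7], Janson [8] and Mirakhmedov [11], or by a monotonicity theorem, as in Janson [9]. Related statistics have been treated by the martingale central limit theorem [6] and by Stein's method [4]. Several of these methods give rates of convergence or cover other ranges of $k$, which we do not attempt.

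The work closest to ours is the de-Poissonization method of Kesten and Lee [10] and of Penrose and Yukich [13], presented in [12, Section 2.5]. We take from it the idea of comparing the cost with a Poissonized cost minus a linear correction. Our contribution is a shorter way to justify this comparison for urns. The resulting proof of the main theorem needs only one limit theorem, the central limit theorem for i.i.d. variables. It never computes or approximates the law of an urn in the model with $k$ balls.

Section 2 explains what is removed from the usual argument. Section 3 defines the model and proves the basic estimate. Section 4 deduces the main theorem, and Section 5 treats the process. Section 6 concludes, and the Appendix proves that the limit is not Markov.

## 2 The classical argument: background on de-Poissonization

Let $S_j$ be the cost after $j$ balls, and let $N$ be an independent Poisson variable of mean $k$. With $N$ balls the urns are independent. If one more ball changes the cost by about $b$ on average, one expects
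$$S_N-S_k\approx b\,(N-k).$$

The usual proof expands the mean square of the difference between the two sides. It needs the limits of the mixed moments of two increments $S_{j+1}-S_j$ and $S_{l+1}-S_l$, uniformly for $j,l$ in a window around $k$. These limits come from a local Poisson approximation of the fixed-size model. A tail estimate then deals with values of $N$ outside the window.

We avoid all three steps. The conditional mean of an increment is itself an average over the urns, and it moves by $O(1/n)$ per ball. We may therefore evaluate it at the random index $N$, where it is an average of independent variables.

## 3 The urn model and its linearization

### 3.1 The cost function

Fix $0<\mu<1/2$. Balls are thrown independently and uniformly into $n$ urns. Independently of everything else, each ball is good with probability $1-\mu$ and bad with probability $\mu$. The *balance* $B_i(j)$ is the number of good balls minus the number of bad balls in urn $i$ after $j$ throws. For a bounded function $f:\mathbf Z\to\mathbf R$, the cost is
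$$S_j=\sum_{i=1}^n f(B_i(j)).$$
The *majority cost* of [3] is the case
$$f(0)=C_0,\qquad f(x)=C_1\quad(x<0),\qquad f(x)=C_2\quad(x>0),\tag{1}$$
where $C_0,C_1,C_2$ are arbitrary real numbers.

We write $\|Y\|_p=(\mathbf E|Y|^p)^{1/p}$. In Sections 3 to 5, the time $t$ (or $\alpha$) lies in a bounded interval $[0,T]$, and the constants in $O(\cdot)$ depend only on $T$ and $c:=4\sup|f|$.

### 3.2 What does one ball do?

A ball that enters an urn of balance $x$ changes the cost on average by
$$g(x):=(1-\mu)f(x+1)+\mu f(x-1)-f(x).$$
Hence, given the first $j$ balls, the mean of $S_{j+1}-S_j$ is
$$A_j:=\frac1n\sum_{i=1}^n g(B_i(j)).$$
Put $\xi_j:=S_{j+1}-S_j-A_j$. These are martingale differences, so they are centered and pairwise orthogonal. A ball affects only one urn, and $|g|\le c/2$. Therefore, for all $j$ and $l$,
$$|\xi_j|\le c,\qquad |A_j-A_l|\le c\,|j-l|/n.\tag{2}$$

### 3.3 Independent urns

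Let $N(t)$ be a Poisson process of rate $n$, independent of the balls, and throw the balls at its jump times. By Poisson splitting, the numbers $G_i(t)$ and $H_i(t)$ of good and bad balls in urn $i$ form $2n$ independent Poisson processes, of rates $1-\mu$ and $\mu$ respectively. Set
$$X_i(t)=G_i(t)-H_i(t)=B_i(N(t)),\qquad P_i(t)=G_i(t)+H_i(t).$$
We drop the index $i$ for a generic urn, and define
$$h(t)=\mathbf E f(X(t)),\qquad b(t)=\mathbf E g(X(t)).$$

Centered i.i.d. variables satisfy
$$\mathbf E(Y_1+\dots+Y_n)^4=n\,\mathbf EY_1^4+3n(n-1)(\mathbf EY_1^2)^2.$$
Taking $Y_i=P_i(t)-t$, and then $Y_i=g(X_i(t))-b(t)$, gives
$$\|N(t)-\lfloor tn\rfloor\|_4=O(n^{1/2}),\qquad \|A_{N(t)}-b(t)\|_4=O(n^{-1/2}).\tag{3}$$

### 3.4 The cost as a sum of independent terms

**Proposition 3.1.** *Define the i.i.d. variables $W_i(t)=f(X_i(t))-b(t)\,(P_i(t)-t)$. Uniformly for $0\le t\le T$,*
$$S_{\lfloor tn\rfloor}=\sum_{i=1}^nW_i(t)+R_n(t),\qquad \mathbf ER_n(t)=O(1),\qquad \|R_n(t)\|_2=O(n^{1/4}).$$

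*Proof.* Write $k=\lfloor tn\rfloor$, $N=N(t)$, $b=b(t)$ and $D=|N-k|$. Let $J$ be the set of the $D$ integers $j$ with $\min(k,N)\le j<\max(k,N)$. Summing the increments over $J$ gives
$$S_N-S_k-b(N-k)=\pm\sum_{j\in J}\xi_j\ \pm\sum_{j\in J}(A_j-b),\tag{4}$$
where both signs are that of $N-k$.

The sequence $(\xi_j)$ is independent of $N$. Conditioning on $N$ and using orthogonality, we see that the first term on the right has mean $0$ and second moment at most $c^2\,\mathbf ED=O(n^{1/2})$.

By (2), the second term is at most $D\,|A_N-b|+cD^2/n$ in absolute value. By the Cauchy–Schwarz inequality and (3), its $L^2$ norm is at most
$$\|D\|_4\,\|A_N-b\|_4+c\,\|D\|_4^2/n=O(1).$$

Finally, $\sum_iW_i(t)=S_N-b(N-tn)$. So $-R_n(t)$ is the left side of (4) plus the constant $b(tn-k)=O(1)$. ∎

## 4 The static case

Fix $\alpha>0$ and let $k=\lfloor\alpha n\rfloor$.

### 4.1 Mean, variance and limiting distribution

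The variable $W(\alpha)$ has mean $h(\alpha)$. Let $v(\alpha)$ be its variance. By Proposition 3.1 and the triangle inequality, $S_k$ has standard deviation $\sqrt{n\,v(\alpha)}+O(n^{1/4})$. Also $R_n(\alpha)/\sqrt n\to0$ in probability. With the central limit theorem for the $W_i(\alpha)$, we obtain
$$\mathbf ES_k=nh(\alpha)+O(1),\qquad \operatorname{Var}S_k=nv(\alpha)+O(n^{3/4}),\qquad \frac{S_k-nh(\alpha)}{\sqrt n}\Rightarrow\mathcal N(0,v(\alpha)).\tag{5}$$

The limit is nondegenerate unless $f$ is constant. Indeed, if $v(\alpha)=0$, then $f(x-y)-b(\alpha)(x+y)$ takes the same value at all pairs of integers $x,y\ge0$. The pairs $(0,0)$ and $(1,1)$ force $b(\alpha)=0$, and then $f$ is constant.

### 4.2 Computation of the constants

A Poisson variable $Y$ of mean $\lambda$ satisfies $\mathbf E[Yu(Y)]=\lambda\,\mathbf Eu(Y+1)$ for bounded $u$. For $s\le t$, apply this to $G(s)$ and to $H(s)$:
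$$\mathbf E[P(s)f(X(t))]=s\,\mathbf E\big[(1-\mu)f(X(t)+1)+\mu f(X(t)-1)\big]=s\,(h(t)+b(t)).$$
Arrivals after time $t$ are independent of $X(t)$. Hence, for all $s,t\ge0$,
$$\operatorname{Cov}\big(P(s),f(X(t))\big)=\min(s,t)\,b(t).\tag{6}$$
Since $\operatorname{Var}P(\alpha)=\alpha$, it follows that
$$v(\alpha)=\operatorname{Var}f(X(\alpha))-\alpha\,b(\alpha)^2.\tag{7}$$

We now pass to the notation of [3]. Let $\sigma=\sqrt{\mu(1-\mu)}$, and write $\rho=\mu/\sigma<1$. The modified Bessel functions are
$$I_p(x)=I_{-p}(x)=\sum_{r\ge0}\frac{(x/2)^{2r+p}}{r!\,(r+p)!}\qquad(p\ge0).$$
Summing the probabilities of the values of $(G(t),H(t))$ with difference $p$ gives
$$\Pr(X(t)=p)=e^{-t}\rho^{-p}I_p(2\sigma t)\qquad(p\in\mathbf Z).\tag{8}$$
In particular, $\Pr(X(t)<0)=e^{-t}\phi(t)$, where $\phi(t):=\sum_{p\ge1}\rho^pI_p(2\sigma t)$.

For the majority cost, put $d_0=C_1-C_0$ and $d_1=C_0-C_2$. Then $f-C_2$ equals $d_0+d_1$ on the negative integers, $d_1$ at zero, and $0$ elsewhere. The function $g$ vanishes outside $\{-1,0,1\}$, and
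$$g(-1)=-(1-\mu)d_0,\qquad g(0)=\mu(d_0+d_1)-d_1,\qquad g(1)=\mu d_1.$$
As $\mu/\rho=(1-\mu)\rho=\sigma$, formula (8) yields
$$b(\alpha)=e^{-\alpha}\Big[\big(\mu(d_0+d_1)-d_1\big)I_0(2\sigma\alpha)-\sigma(d_0-d_1)I_1(2\sigma\alpha)\Big].\tag{9}$$
Substitution in (5) and (7) completes the proof of the main theorem.

**Theorem 4.1.** *Fix $0<\mu<1/2$, $\alpha>0$ and real costs $C_0,C_1,C_2$. Let $k=\lfloor\alpha n\rfloor$ and $n\to\infty$. The majority cost $S_k$ has mean $nh(\alpha)+O(1)$ and variance $nv(\alpha)+O(n^{3/4})$, and*
$$\frac{S_k-nh(\alpha)}{\sqrt n}\Rightarrow\mathcal N(0,v(\alpha)),$$
*where*
$$
\begin{aligned}
h(\alpha)={}&C_2+d_1e^{-\alpha}I_0(2\sigma\alpha)+(d_0+d_1)e^{-\alpha}\phi(\alpha),\\
v(\alpha)={}&(d_0+d_1)^2e^{-\alpha}\phi(\alpha)+d_1^2e^{-\alpha}I_0(2\sigma\alpha)\\
&-e^{-2\alpha}\Big[(d_0+d_1)\phi(\alpha)+d_1I_0(2\sigma\alpha)\Big]^2\\
&-\alpha e^{-2\alpha}\Big[\big(\mu(d_0+d_1)-d_1\big)I_0(2\sigma\alpha)-\sigma(d_0-d_1)I_1(2\sigma\alpha)\Big]^2.
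\end{aligned}
$$
*Moreover, $v(\alpha)>0$ unless $C_0=C_1=C_2$.*

**Remark.** In the manuscript version of [3], the last term of the variance carries a plus sign. Equation (7) shows that it must be a minus sign. As a check, take $d_0=0$, $d_1=1$ and let $\mu\to0$. Our formula tends to $e^{-\alpha}-(1+\alpha)e^{-2\alpha}$, the classical variance constant for the number of empty urns.

### 4.3 A varying ratio $k/n$

The conclusion of [3] suggests that exact proportionality is unnecessary. Suppose that $k/n$ stays in a compact subset of $(0,\infty)$ and that $f$ is not constant. On this set, $v$ is continuous and positive, and the fourth moment of $W$ is bounded. Proposition 3.1 with $t=k/n$ and Lyapunov's central limit theorem then give
$$\frac{S_k-nh(k/n)}{\sqrt{n\,v(k/n)}}\Rightarrow\mathcal N(0,1).$$

## 5 The dynamic case

Define $Z_n(j/n)=(S_j-\mathbf ES_j)/\sqrt n$, and interpolate linearly between these points. The increments of $S_j$ are bounded, so Proposition 3.1 gives
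$$\Big\|Z_n(t)-\frac1{\sqrt n}\sum_{i=1}^n\big(W_i(t)-h(t)\big)\Big\|_2=O(n^{-1/4}).\tag{10}$$

### 5.1 The covariance

The processes $W_i$ are i.i.d. By (10), the covariance of $Z_n(s)$ and $Z_n(t)$ tends to $K(s,t):=\operatorname{Cov}(W(s),W(t))$. For $s\le t$, expand this covariance and use (6):
$$K(s,t)=\mathbf E\big[f(X(s))f(X(t))\big]-h(s)h(t)-s\,b(s)b(t).\tag{11}$$
Independence of the increments of $X$, together with (8), makes the first term explicit:
$$\mathbf E\big[f(X(s))f(X(t))\big]=e^{-t}\sum_{p,q\in\mathbf Z}f(p)f(q)\,\rho^{-q}\,I_p(2\sigma s)\,I_{q-p}(2\sigma(t-s)).$$

These formulas hold for every choice of costs. They should be used in place of formula (18) in the manuscript of [3], which concerns one choice and appears to be misprinted. At equal times $\alpha\to0$, that expression is $\mu(1-4\mu)\alpha/4+O(\alpha^2)$, which is negative when $\mu>1/4$.

### 5.2 The limiting process

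For any $t_1,\dots,t_r$, the vectors $(W_i(t_1),\dots,W_i(t_r))$ are i.i.d. and square integrable. By (10) and the multivariate central limit theorem, $(Z_n(t_1),\dots,Z_n(t_r))$ converges to a centered Gaussian vector with covariances given by $K$.

For tightness we use two standard facts.

* *Azuma's inequality.* A sum of $m$ martingale differences bounded by $c$ exceeds $x$ in absolute value with probability at most $2e^{-x^2/(2c^2m)}$. Its $L^4$ norm is therefore $O(\sqrt m)$.
* *Kolmogorov's criterion* [2, Theorem 12.3]. Continuous processes with $Z_n(0)=0$ and $\mathbf E|Z_n(t)-Z_n(s)|^4\le C|t-s|^2$, for a fixed $C$, are tight in $C[0,T]$.

Comparing $A_j$ with $A_{N(j/n)}$ by (2) and (3) gives $\|A_j-b(j/n)\|_4=O(n^{-1/2})$ for $j\le(T+1)n$. Hence $\|A_j-\mathbf EA_j\|_4=O(n^{-1/2})$. For grid points $s=k/n<t=l/n\le T+1$, we have
$$Z_n(t)-Z_n(s)=\frac1{\sqrt n}\sum_{j=k}^{l-1}\xi_j+\frac1{\sqrt n}\sum_{j=k}^{l-1}(A_j-\mathbf EA_j).$$
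The $L^4$ norm is thus $O(\sqrt{t-s})+O(t-s)=O(\sqrt{t-s})$. This bound extends to two points of one grid interval by linearity, and then to all $s,t\in[0,T]$ by the triangle inequality. Kolmogorov's criterion applies, and we have proved the following.

**Theorem 5.1.** *For fixed $0<\mu<1/2$, bounded $f$ and $T<\infty$, the processes $Z_n$ converge weakly in $C[0,T]$ to a centered Gaussian process $Z$ with covariance (11). Their covariances converge as well.*

For a majority cost whose three values are not all equal, the limit $(Z(t))_{t\ge0}$ is not Markov. This is Proposition 7.1.

## 6 Conclusion and extensions

The static and dynamic limits come from the same decomposition (4). Between $k$ and $N$ balls, the martingale part contributes $O(n^{1/4})$ in $L^2$, and the drift differs from $b(N-k)$ by $O(1)$. Bessel functions enter these limit theorems only when the constants are evaluated.

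The proof of Proposition 3.1 applies equally to any bounded function of the numbers of balls of finitely many types in an urn, with $g$ again the mean change caused by one ball. Our estimates are not designed for $k/n\to0$ or $k/n\to\infty$, where the variance can be much smaller than $n$.

## 7 Appendix

Nothing in this section is needed for Theorems 4.1 and 5.1.

### 7.1 Bessel functions

We use the classical formulas [14]
$$I_p'=\tfrac12(I_{p-1}+I_{p+1}),\qquad I_p(x)=\frac1\pi\int_0^\pi e^{x\cos\theta}\cos(p\theta)\,d\theta.$$
For $x\ge0$ we have $0\le I_p(x)\le I_0(x)\le e^x$. As $x\to\infty$, the weight $e^{x\cos\theta}$ concentrates at $\theta=0$, so $I_p(x)/I_0(x)\to1$ for each $p$.

A series $\sum_{r\in\mathbf Z}y_rI_r$ with bounded coefficients converges locally uniformly in the complex plane and can be differentiated term by term. If $y_r=y_{-r}$ and the sum vanishes for $x\ge0$, then all the $y_r$ vanish, because $I_r$ has order exactly $|r|$ at the origin.

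### 7.2 The limiting process is not Markov

**Proposition 7.1.** *For the majority cost with $0<\mu<1/2$ and $C_0,C_1,C_2$ not all equal, $(Z(t))_{t\ge0}$ is not a Markov process.*

*Proof.* Subtracting a constant from $f$ does not change $K$, so assume $C_2=0$. Let $\pi_s=\Pr(X(s)=0)$. Then $\pi_s\le e^{-(1-2\sigma)s}$, and $2\sigma<1$. By (8), the ratio $\Pr(X(s)=p)/\pi_s$ is at most $\rho^{-p}$ and tends to $\rho^{-p}$ as $s\to\infty$.

Both $f$ and $g$ vanish for $p\ge2$, so $h(s)$ and $b(s)$ are $O(\pi_s)$. For $t=s+u$ with $u\ge0$ fixed, the last two terms of (11) are therefore $o(\pi_s)$. Dominated convergence gives
$$\frac{K(s,s+u)}{\pi_s}\longrightarrow\kappa(u):=\sum_{p\le0}\rho^{-p}f(p)\,\mathbf Ef(p+X(u))=e^{-u}\sum_{r\in\mathbf Z}a_rI_r(2\sigma u),$$
where $a_r=\sum_q\rho^{-q}f(q)f(q-r)$. Here $a_0>0$. For $r\ge1$ we have $a_r=a:=C_1\sum_q\rho^{-q}f(q)$ and $a_{-r}=\rho^ra$.

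Suppose that $Z$ is Markov. Since it is centered Gaussian with positive variances at positive times,
$$K(s,s+u+w)\,K(s+u,s+u)=K(s,s+u)\,K(s+u,s+u+w)$$
for $s>0$ and $u,w\ge0$. Divide by $\pi_s\pi_{s+u}$ and let $s\to\infty$. This gives $\kappa(u+w)\kappa(0)=\kappa(u)\kappa(w)$, with $\kappa(0)=a_0>0$.

Put $y_r=a_r+a_{-r}$ and $F=\sum_ry_rI_r$, so that $F(2\sigma u)=2e^u\kappa(u)$. Then $F$ satisfies the same functional equation as $\kappa$, and hence $F'=\gamma F$ for some constant $\gamma$. By Section 7.1,
$$y_{r-1}+y_{r+1}=2\gamma y_r\qquad(r\ge1),$$
where $y_0=2a_0$ and $y_r=a(1+\rho^r)$ for $r\ge1$.

If $a=0$, the case $r=1$ gives $a_0=0$, a contradiction. If $a\ne0$, then
$$2+(\rho+\rho^{-1})\rho^r=2\gamma(1+\rho^r)\qquad(r\ge2).$$
Letting $r\to\infty$ gives $\gamma=1$. Then $\rho+\rho^{-1}=2$, which contradicts $\rho<1$. ∎

## References

The one-step drift computation of Section 3.2 is the usual starting point of the differential equation method; see [1, Section 3] for its use with balls and urns.

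[1] P. Bennett and A. Dudek. A gentle introduction to the differential equation method and dynamic concentration. arXiv:2007.01994, 2020.

[2] P. Billingsley. *Convergence of Probability Measures*. Wiley, 1968.

[3] S. Boucheron and D. Gardy. An urn model from learning theory. *Random Structures & Algorithms*, 10:43–67, 1997. Our numbering and remarks on misprints refer to the authors' manuscript, which we have not compared with the journal text.

[4] L. H. Y. Chen and A. Röllin. Stein couplings for normal approximation. arXiv:1003.6039, 2010.

[5] M. Drmota, D. Gardy and B. Gittenberger. A unified presentation of some urn models. *Algorithmica*, 29:120–147, 2001.

[6] R. Gouet, P. Hitczenko and J. Wesołowski. Asymptotics of the overflow in urn models. arXiv:1905.06663, 2019.

[7] L. Holst. Two conditional limit theorems with applications. *Annals of Statistics*, 7:551–557, 1979.

[8] S. Janson. Moment convergence in conditional limit theorems. *Journal of Applied Probability*, 38:421–437, 2001.

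[9] S. Janson. Monotonicity, asymptotic normality and vertex degrees in random graphs. *Bernoulli*, 13:952–965, 2007.

[10] H. Kesten and S. Lee. The central limit theorem for weighted minimal spanning trees on random points. *Annals of Applied Probability*, 6:495–527, 1996.

[11] S. M. Mirakhmedov. Asymptotic approximation for a certain class of statistics associated with generalized urn models. arXiv:2611.30478, 2026.

[12] M. D. Penrose. *Random Geometric Graphs*. Oxford University Press, 2003.

[13] M. D. Penrose and J. E. Yukich. Central limit theorems for some graphs in computational geometry. *Annals of Applied Probability*, 11:1005–1041, 2001.

[14] G. N. Watson. *A Treatise on the Theory of Bessel Functions*. Cambridge University Press, 1922.
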